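# Counterfactual Risk Minimization: An Optimal Generalization Bound for Every Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every class of stochastic policies, how tight a variance-sensitive generalization bound for logged bandit feedback can be. We first prove an empirical Bernstein bound for the unclipped propensity-weighted estimator. It assumes neither bounded weights nor a finite variance, and it replaces the covering number by a capacity that depends only on the class and the sample size. We then show that, for each class, no method can improve the resulting complexity term by more than a universal factor. For soft-max policies with $d$ parameters of norm at most $B$, this term is $O(1+d\log(1+B^2/d))$, and that order is attained. It does not grow with the sample size, the number of outputs or the importance weights. In high dimension it gives the minimax regret.

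## 1 Introduction

An interactive system records feedback only for the predictions it actually makes. Propensity weighting turns such a log into a risk estimate for any other policy, but the accuracy of the estimate varies greatly between policies. A learner therefore needs upper confidence bounds that hold over its whole class and are tight for each well-explored policy.

Swaminathan and Joachims (2015) based Counterfactual Risk Minimization (CRM) on a bound of this kind. Clip the importance weights at $M$, let $N$ be an $\ell_\infty$ covering number of the clipped class at scale $1/n$, and put $Q=\log(10N/\gamma)$. Their Theorem 1 states that, with probability at least $1-\gamma$, every policy $h$ in the class satisfies

$$R(h)\le \hat R^M(h)+\sqrt{18\,\mathbf{Var}_h\,Q/n}+15MQ/(n-1).\tag{1}$$

Here $R$ is the risk, $\hat R^M$ is its clipped estimate, and $\mathbf{Var}_h$ is the sample variance. The last term charges every policy for the largest permitted weight. The covering number can also be far too large: for soft-max policies in high dimension, (1) can be vacuous even when the parameters have norm one.

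We remove both defects using a capacity $\mathcal W$ that measures only the directions spanned by the weighted losses.

- **An unclipped bound.** With $Q=\log(\mathcal W/\gamma)$, the plain estimator satisfies $R(h)\le\hat R(h)+4\sqrt{\mathbf{Var}_h\,Q/n}+64|\hat R(h)|Q/n$ for all $h$. A refinement competes with the best clipping level for each policy (Theorem 1).
- **Optimality for every class.** In the worst case over logging policies, losses and input distributions, the best complexity term for any confidence bound is of order $1+\log\mathcal W$ (Theorem 2).
- **A direct improvement of (1).** With the same clipping, covering number and leading term, the product $MQ$ can be replaced by a maximum (Corollary 1).
- **Soft-max policies.** For the second-moment form of the bound, we find the exact worst-case order of $\log\mathcal W$ (Theorem 3). This gives regret $O(B\sqrt{V/n})$, where $V$ is the second moment of the comparator's weighted loss.

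Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 proves the bound and its optimality. Section 5 treats exponential models, and Section 6 concludes.

## 2 Related Work

Improvements of (1), which rests on Maurer and Pontil (2009), follow two main routes. The first counts policies. Jin et al. (2022) avoid clipping for deterministic classes of finite Natarajan dimension, and their regret is minimax up to logarithms. Gabbianelli et al. (2024) and Sakhi et al. (2024) smooth the weights using a parameter fixed in advance. For a finite class $\mathcal H$, Ryu et al. (2025) adapt to the comparator's variance without tuning. Their complexity term has order $\log(n|\mathcal H|/\gamma)$, and they ask whether the dependence on $n$ can be reduced. At a fixed sample size, Theorem 1 removes it and covers infinite stochastic classes.

The second route is PAC-Bayesian. London and Sandler (2019) treat Gaussian mixtures of soft-max policies with truncated propensities. Sakhi et al. (2024) obtain sharper bounds by replacing the inverse propensity $1/p$ of a unit reward with $\lambda^{-1}\log(1+\lambda/p)$, at a cost of order $1/(\lambda n)$. Under uniform logging over an output space $\mathcal Y$, small bias requires $\lambda\lesssim1/|\mathcal Y|$, and hence $n\gtrsim|\mathcal Y|$. Our soft-max bound depends only on the actual importance weights.

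Relative deviation bounds for general function classes appear in Panchenko (2003), Cortes et al. (2010) and Portier (2026). They involve a population moment or a bounded range. Wang et al. (2017) give minimax lower bounds for evaluating one policy. We know of no earlier class-by-class characterization of simultaneous off-policy bounds.

Several ingredients come from earlier work. Our capacity is an exponential form of the offset Rademacher complexity (Liang et al., 2015), analogous to the Wills functional (Vitale, 1996). A clipped quadratic score appears for a single policy in Sakhi et al. (2024). Lemma 1 uses the contraction principle of Ledoux and Talagrand (1991), and Lemma 2 is a variant of an inequality of Augeri (2019). Section 5 draws on multiscale PAC-Bayes arguments (Audibert and Bousquet, 2007; Miyaguchi, 2019) and is related to derandomization through smoothness (Lemire Paquin et al., 2026).

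## 3 Learning Setting: Logged Feedback with Unbounded Weights

A hypothesis $h\in\mathcal H$ assigns to each input $x$ a distribution $h(\cdot\mid x)$ on a finite set $\mathcal Y$. A *problem* consists of an input distribution, a logging policy $h_0$, and a possibly random loss $\delta(x,y)\in[-1,0]$. An input may carry a tag that $h_0$ and the loss can read but the hypotheses ignore. Only the lower bound in Theorem 2 uses tags. The risk is

$$R(h)=\mathbb E_x\mathbb E_{y\sim h(\cdot\mid x)}\,\delta(x,y).$$

The log consists of $n$ independent records $z_i=(x_i,y_i,\delta_i,p_i)$, where $y_i\sim h_0(\cdot\mid x_i)$ and $p_i=h_0(y_i\mid x_i)$. Write $P$ for expectation over a record and $P_n$ for the sample average. For $M\in(0,\infty]$, define

$$r_h^M(z)=-\delta\min\{M,\,h(y\mid x)/p\}\ge0,\qquad R^M(h)=-Pr_h^M,\qquad \hat R^M(h)=-P_nr_h^M.$$

Then $R\le R^\infty\le R^M$. We call $h$ *covered* if $R^\infty(h)=R(h)$, which holds whenever $h_0$ has full support.

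We treat the variance ($\beta=1$) and the second moment ($\beta=0$) together:

$$V_\beta^M(h)=P(r_h^M-\beta Pr_h^M)^2,\qquad \hat V_\beta^M(h)=P_n(r_h^M-\beta P_nr_h^M)^2.$$

The symbols $r_h,\hat R,V_\beta,\hat V_\beta$ refer to $M=\infty$. Throughout, $|\cdot|$ is the Euclidean norm, $\epsilon$ is a vector of independent uniform signs, and $c>0$ is a universal constant. Suprema are assumed measurable.

## 4 Learning Principle: CRM with the Optimal Capacity

**Capacity.** For $G\subseteq\mathbb R^k$, let

$$\mathcal W(G)=\mathbb E\sup_{g\in G}\exp\big(\epsilon\cdot g-\tfrac59|g|^2\big).$$

A list of triples $(x_j,y_j,c_j)_{j\le k}$ with $c_j\ge0$ defines the set

$$G=\big\{(\lambda c_jh(y_j\mid x_j)-b)_{j\le k}:\ h\in\mathcal H,\ \lambda\ge0,\ 0\le b\le\beta\big\}.\tag{2}$$

This set is closed under multiplication by numbers in $[0,1]$. The capacity $\mathcal W_n^\beta(\mathcal H)$ is the supremum of $\mathcal W(G)$ over lists of length at most $n$. It lies in $[1,e^{9n/20}]$.

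If $\Pi$ is an orthogonal projection of rank at most $l$ and $0\le a<1/2$, then

$$\mathbb E e^{a|\Pi\epsilon|^2}\le(1-2a)^{-l/2}.\tag{3}$$

To see this, write the integrand as $\mathbb E_\xi e^{\sqrt{2a}\,\xi\cdot\Pi\epsilon}$ with $\xi$ standard normal, and use $\cosh t\le e^{t^2/2}$. Each hypothesis contributes a subset of a plane to (2). Taking $a=9/20$ therefore gives $\mathcal W_n^\beta(\mathcal H)\le10|\mathcal H|$.

**Generalization error bound.** For real $v$, put $\bar v=\min\{v,2\}$ and $\Psi(v)=\bar v-\bar v^2$.

**Theorem 1.** *Let $n\ge1$, $\gamma\in(0,1)$, $\beta\in\{0,1\}$ and $Q\ge\log(\mathcal W_n^\beta(\mathcal H)/\gamma)$. Define*

$$U(h)=\inf_{\lambda>0,\ 0\le b\le\beta/16}\ \frac1\lambda\Big\{\frac{4Q}n-b-P_n\Psi(\lambda r_h-b)\Big\}.\tag{4}$$

*The following hold on every problem.*

*(a) With probability at least $1-\gamma$, for all $h\in\mathcal H$,*

$$R(h)\le U(h)\le\hat R(h)+4\sqrt{\hat V_\beta(h)Q/n}+64\beta|\hat R(h)|Q/n.$$

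*(b) For each fixed $h$, with probability at least $1-\gamma$,*

$$U(h)-R(h)\le\Gamma(h):=\inf_{M\in(0,\infty]}\Big\{8\big(R^M(h)-R(h)\big)+7\sqrt{V_\beta^M(h)Q/n}+96\beta|R^M(h)|Q/n\Big\}.$$

The difficulty is that a few huge weights can dominate $|g|$ and hide the other coordinates from the capacity. The next lemma handles this by deleting records at random, so that each huge value costs only a constant factor. Set $\theta=1-1/e$ and $\alpha=17/(32\theta)<1$.

**Lemma 1.** *Let $\mathcal V$ be a class of integrable functions with values in $[-1/16,\infty)$. Suppose that $W\ge1$ and that $\mathcal W(\{(\alpha v(z_j))_{j\le k}:v\in\mathcal V\})\le W$ for all $k\le n$ and all $z_1,\dots,z_k$. Then, with probability at least $1-\gamma$,*

$$P_n\Psi(v)\le Pv+4\log(W/\gamma)/n\qquad\text{for all }v\in\mathcal V.$$

*Proof.* By Markov's inequality, it suffices to show that

$$E:=\mathbb E\sup_v\exp\big\{\tfrac n4(P_n\Psi(v)-Pv)\big\}\le W.$$

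*Symmetrization.* Put $T_{+1}(v)=\Psi(v)$ and $T_{-1}(v)=-v$. Let $v_i=v(z_i)$, and let $v_i'$ be the values on an independent sample. Apply Jensen's inequality, swap the two samples at the indices where $\epsilon_i=-1$, and apply Cauchy–Schwarz. This gives

$$E\le\mathbb E\sup_v\exp\Big\{\frac14\sum_i\big(T_{\epsilon_i}(v_i)+T_{-\epsilon_i}(v_i')\big)\Big\}\le\mathbb E\sup_v\prod_ie^{T_{\epsilon_i}(v_i)/2}.$$

*Deletion.* Let $\varphi(v)=(\bar v-\bar v^2/2)/(2\theta)$. For either sign $\sigma$,

$$e^{T_\sigma(v)/2}\le1-\theta+\theta\exp\big\{\sigma\varphi(v)-v^2/(4\theta)\big\}.$$

For $v\le2$, this is the convexity inequality $e^{\theta t}\le1-\theta+\theta e^t$. For $v>2$, the left side is at most $1/e=1-\theta$.

Let $S$ contain each index independently with probability $\theta$. Expanding the product and moving the supremum inside the expectation over $S$ gives

$$E\le\mathbb E\sup_v\exp\sum_{i\in S}\big\{\epsilon_i\varphi(v_i)-v_i^2/(4\theta)\big\}.\tag{5}$$

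*Contraction.* The function $\varphi$ vanishes at zero and is $\alpha$-Lipschitz on $[-1/16,\infty)$. We claim that replacing $\varphi(v_i)$ by $\alpha v_i$ cannot decrease the right side of (5).

Condition on everything except $\epsilon_i$, and let $A_v>0$ collect the other factors. Put $X_\pm=\sup_vA_ve^{\pm\alpha v_i}$ and $X=\max\{X_+,X_-\}$. For any $v,u\in\mathcal V$, the numbers $a=A_ve^{\varphi(v_i)}$ and $a'=A_ue^{-\varphi(u_i)}$ satisfy

$$a\le X,\qquad a'\le X,\qquad aa'\le A_vA_ue^{\alpha|v_i-u_i|}\le X_+X_-.$$

Since $(X-a)(X-a')\ge0$, we get $a+a'\le X+aa'/X\le X_++X_-$. This proves the claim.

Make the replacement in every coordinate. We have $1/(4\theta)\ge\frac59\alpha^2$, because $\theta>0.63>\frac59(17/16)^2$. Given $S$ and the sample, the expectation over the signs is therefore at most $W$. ∎

*Proof of Theorem 1.* We use the elementary bound

$$\inf_{0<\lambda\le L}(\lambda A+q/\lambda)\le2\sqrt{Aq}+q/L\qquad(A\ge0,\ q>0,\ 0<L\le\infty).\tag{6}$$

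(a) Apply Lemma 1 to the functions $v=\lambda r_h-b$ in (4). Their scaled values lie in (2), with $c_j=-\delta_j/p_j$. Rearranging the conclusion gives $R(h)\le-Pr_h\le U(h)$.

Next, $\Psi(v)\ge v-v^2$. Choose $b=\beta\lambda P_nr_h$, which is allowed when $16\beta\lambda|\hat R(h)|\le1$. Then

$$U(h)\le\hat R(h)+\lambda\hat V_\beta(h)+4Q/(n\lambda),$$

and (6) finishes the proof of (a).

(b) Fix $M$ and $\lambda$ such that $b=\beta\lambda Pr_h^M\le1/16$, and let $v=\lambda r_h-b$. We have $-\Psi(v)/2\le1$ and $\Psi(v)^2\le2\bar v^2$. Use $e^t\le1+t+t^2$ for $t\le1$, and apply Markov's inequality to $e^{-nP_n\Psi(v)/2}$. With probability at least $1-\gamma$,

$$-P_n\Psi(v)\le-P\bar v+2P\bar v^2+2Q/n.$$

On this event, $\lambda(U(h)-R^\infty(h))\le6Q/n+P\chi(v)$, where $\chi(v)=v-\bar v+2\bar v^2$. On $[-1/16,\infty)$, the function $\chi$ is $8$-Lipschitz and at most $2v^2$. Comparing $v$ with $\lambda r_h^M-b$ yields

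$$U(h)-R^\infty(h)\le8\big(R^M(h)-R^\infty(h)\big)+2\lambda V_\beta^M(h)+6Q/(n\lambda).$$

The right side is deterministic, so we may pass to its infimum over $M$ and $\lambda$ without losing probability. Now apply (6) and $R\le R^\infty$. ∎

**CRM principle.** Let $\hat h$ minimize $U$. For any fixed $h^*\in\mathcal H$, with probability at least $1-2\gamma$,

$$R(\hat h)\le U(\hat h)\le U(h^*)\le R(h^*)+\Gamma(h^*).\tag{7}$$

An approximate minimizer adds only its optimization error. Up to constants, the learner attains the best bias–variance trade-off for $h^*$ without knowing the best clipping level. This remains true when $h^*$ has infinite variance.

### 4.1 What happens to the original bound?

The covering number in (1) belongs to one problem and one clipping level, so it is not directly comparable with $\mathcal W_n^\beta$. Lemma 1 also improves (1) on its own terms.

Fix a problem with deterministic loss and a level $M<\infty$. As in Swaminathan and Joachims (2015), let $N$ be the largest $\ell_\infty$ covering number of $\{1-r_h^M/M:h\in\mathcal H\}$, at scale $1/n$, on $2n$ records.

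**Corollary 1.** *Let $Q=\log(10N/\gamma)$. With probability at least $1-\gamma$, for all $h\in\mathcal H$,*

$$R(h)\le\hat R^M(h)+\sqrt{18\hat V_1^M(h)Q/n}+\max\{72|\hat R^M(h)|Q,\ 36M\}/n.$$

*Proof.* Consider the functions $v=\lambda r_h^M-b$ with $0<\lambda\le Q/(8M)$ and $0\le b\le1/16$. On $k\le n$ records, each vector $g=(\alpha v(z_j))_j$ lies within Euclidean distance $Q/(8\sqrt n)$ of one of $N$ subspaces. Each subspace is spanned by a cover element and the all-ones vector. If $\Pi$ projects onto that subspace, then $\epsilon\cdot g\le|\Pi\epsilon||g|+Q/8$.

By (3), Lemma 1 applies with $W=10Ne^{Q/8}$, so $\log(W/\gamma)=9Q/8$. Repeat the proof of Theorem 1(a), using (6) with $q=9Q/(2n)$ and $1/L=\max\{16|\hat R^M(h)|,\,8M/Q\}$. ∎

This is smaller than (1) whenever $\gamma\le0.9$ and $M\ge5|\hat R^M(h)|$. Note that $|\hat R^M(h)|$ estimates a number in $[0,1]$.

### 4.2 Can any method do better?

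A *certificate* is any rule that maps a log to a function $U:\mathcal H\to\mathbb R$. It may be randomized, and it may know $h_0$ and the loss. We say that it has *price* $K\ge1$ if both of the following hold on every problem.

1. **Validity.** With probability at least $0.9$, $R(h)\le U(h)$ for all $h$.
2. **Tightness.** For each fixed covered $h$, with probability at least $0.9$,
$$U(h)\le R(h)+\sqrt{KV_\beta(h)/n}+\beta K|R(h)|/n.$$

Let $K_n^\beta(\mathcal H)$ be the infimum of the attainable prices.

**Theorem 2.** *For every class $\mathcal H$, every $n\ge1$ and $\beta\in\{0,1\}$,*

$$c\log\big(10\,\mathcal W_n^\beta(\mathcal H)\big)\le K_n^\beta(\mathcal H)\le96\log\big(10\,\mathcal W_n^\beta(\mathcal H)\big).$$

We first pass from the exponential moment to an ordinary expectation.

**Lemma 2.** *For every nonempty $G\subseteq\mathbb R^k$,*

$$\log\mathcal W(G)\le\mathbb E\sup_{g\in G}\big(2\epsilon\cdot g-|g|^2/18\big).$$

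*Proof.* Let $F(\sigma)=\sup_g(\sigma\cdot g-\frac59|g|^2)$, and draw $\sigma$ from the law $\mu\propto e^F$ on the cube. Then

$$\log\mathcal W(G)=\mathbb E_\mu F-\mathrm{KL}(\mu\,\|\,\text{uniform}).$$

Put $m_j=\mathbb E_\mu[\sigma_j\mid\sigma_1,\dots,\sigma_{j-1}]$. By the chain rule and Pinsker's inequality, the divergence is at least $\frac12\mathbb E_\mu|m|^2$. Since $m\cdot g\le(|m|^2+|g|^2)/2$,

$$\log\mathcal W(G)\le\mathbb E_\mu\sup_g\big((\sigma-m)\cdot g-|g|^2/18\big).$$

The supremum is convex in $\sigma-m$, whose coordinates are martingale differences in $[-2,2]$. Replace these coordinates by independent variables $2\epsilon_j$, from the last to the first. By convexity, no step decreases the expectation. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1 with $\gamma=0.1$ and $M=\infty$. For the lower bound, fix a certificate of price $K$ and a list of length $k\le n$, with set $G$ as in (2). Rescale so that all $c_j\le1$. It suffices to prove $\log\mathcal W(G)\le432\cdot480K$.

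*Step 1: a longer list.* Repeat each triple $\rho=\lceil2n/k\rceil$ times. The new list has length $m\in[2n,3n]$ and defines a set $G'$. For uniform $\sigma\in\{\pm1\}^m$, put

$$X(\sigma)=\sup_{g\in G'}(\sigma\cdot g-|g|^2)\in[0,m/4],\qquad t=\tfrac12\mathbb EX.$$

A sum of $\rho$ signs has mean absolute value $\tau\sqrt\rho$, where $1/3\le\tau^2\le1$ by its second and fourth moments. Apply Jensen's inequality to these absolute values, then multiply $g$ by $\tau/(36\sqrt\rho)$:

$$2t\ge\mathbb E\sup_{g\in G}\big(\tau\sqrt\rho\,\epsilon\cdot g-\rho|g|^2\big)\ge\frac{\tau^2}{72}\,\mathbb E\sup_{g\in G}\big(2\epsilon\cdot g-|g|^2/18\big).$$

Lemma 2 gives $\log\mathcal W(G)\le432t$. We will show that $t\le480K$, and may assume $t\ge250$.

*Step 2: a random hypothesis.* Let $g^*$ attain $X(\sigma)$ in the closure of $G'$. Shrinking $g^*$ cannot increase the objective, so $\sigma\cdot g^*\ge2|g^*|^2$, and hence $|g^*|^2\le X$. Flipping $\sigma_j$ lowers $X$ by at most $2|g_j^*|$. The Efron–Stein inequality gives $\operatorname{Var}X\le2\mathbb EX=4t$. Therefore $\Pr(X\le t)\le4/t$.

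When $X(\sigma)>t$, shrink a vector whose objective exceeds $t$ to obtain $g\in G'$ with

$$\sigma\cdot g=t,\qquad |g|^2\le t.$$

Otherwise take $g=0$. Let $(h,\lambda,b)$ represent $g$ in (2). These choices depend only on $\sigma$.

*Step 3: two problems with the same log.* Let input $j$ be $x_j$ with tag $j$. On this input, $h_0$ outputs $y_j$, and the loss is $-c_j$ at $y_j$ and zero elsewhere. Every hypothesis is covered, and $r_h=c_jh(y_j\mid x_j)$.

For $\epsilon\in\{\pm1\}^m$, define an input law $P_\epsilon$ as follows. Draw independent uniform indices $J,J'$. Present $J$ if $\epsilon_J=-1$, and present $J'$ otherwise. Each input has probability at most $2/m$. With $g_{\rm av}=m^{-1}\sum_jg_j$,

$$P_\epsilon g=g_{\rm av}-\frac1{2m}\sum_j\epsilon_j(g_j-g_{\rm av}).$$

Draw $\epsilon$ uniformly and independently of $\sigma$, and generate the log from pairs $(J_i,J_i')_{i\le n}$. Let $I$ be the set of indices absent from $J_1,\dots,J_n$. Define $\eta$ to equal $\sigma$ on $I$ and $\epsilon$ elsewhere.

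The vector $\eta$ is uniform and independent of the pairs, and it generates the same log as $\epsilon$. By validity, $R_\eta(h)\le U(h)$ with probability at least $0.9$. Also, $h$ is independent of $\epsilon$ and the log jointly. So tightness holds for $h$ in problem $\epsilon$ with probability at least $0.9$.

*Step 4: the two risks differ.* Put $q_l=(1-l/m)^n$, so that $q_1\ge1/2$. Then

$$2m(P_\epsilon g-P_\eta g)=q_1\,\sigma\cdot g+\sum_j(\mathbf 1_{j\in I}-q_1)\sigma_jg_j-\sum_{j\in I}\epsilon_jg_j-g_{\rm av}\sum_{j\in I}(\sigma_j-\epsilon_j).$$

The indicators have covariance matrix $(q_1-q_2)\mathrm{Id}-(q_1^2-q_2)\mathbf 1\mathbf 1^\top\preceq\mathrm{Id}$, and $g_{\rm av}^2\le t/m$. The last three terms therefore have second moments at most $t$, $t$ and $2t$. Their total has second moment at most $12t$, so its absolute value exceeds $t/4$ with probability at most $192/t$.

The failure probabilities sum to at most $0.2+196/t<1$. On an outcome with no failure,

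$$\frac t{8m}\le P_\epsilon g-P_\eta g=\lambda\big(R_\eta(h)-R_\epsilon(h)\big)\le\sqrt{\frac{K\lambda^2V_\beta(h)}n}+\frac{K\lambda|R_\epsilon(h)|}n,$$

where $V_\beta$ refers to problem $\epsilon$. We have $\lambda^2V_\beta(h)\le P_\epsilon g^2\le2t/m\le1$ and $\lambda|R_\epsilon(h)|=P_\epsilon g+b\le2$. Since $m\le3n$,

$$t/8\le\sqrt{6Kt}+6K\le t/16+30K.$$

Thus $t\le480K$. ∎

## 5 Learning Algorithm: CRM for Exponential Models

Consider the policies

$$h_w(y\mid x)\propto h_{\rm ref}(y\mid x)\exp(w\cdot\phi(x,y)),\qquad w\in\mathbb R^d,$$

with features scaled so that $|\phi(x,y)-\phi(x,y')|\le1$. A uniform reference policy gives the class used by the POEM algorithm of Swaminathan and Joachims (2015). Taking $h_{\rm ref}=h_0$ centers the class at the logging policy. Let

$$\mathcal H_B=\{h_w:|w|\le B\},\qquad D(B)=d\log(1+B^2/d)\le B^2.$$

**Theorem 3.** *(a) Every such model satisfies $\mathcal W_n^0(\mathcal H_B)\le8e^{25D(B)}$ for all $n$.*

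*(b) For all $d\ge2$ and $B\ge1$, some model satisfies $\log\mathcal W_n^0(\mathcal H_B)\ge c\min\{n,D(B)\}$ for all $n$.*

*Proof.* (a) Fix a list and write $f_j(w)=c_jh_w(y_j\mid x_j)$. Let $\Delta$ denote the Laplacian in $w$. With moments taken under $h_w(\cdot\mid x_j)$,

$$\nabla f_j=f_j\,\big(\phi(x_j,y_j)-\mathbb E\phi\big),\qquad \Delta f_j=f_j\big(|\phi(x_j,y_j)-\mathbb E\phi|^2-\operatorname{tr}\operatorname{Cov}\phi\big).$$

Thus $|\nabla f_j|\le f_j$, $|\Delta f_j|\le f_j$ and $\Delta(f_j^2)\le4f_j^2$.

Let $H_sF(w)$ be the mean of $F$ under $\mathcal N(w,s\,\mathrm{Id})$. The heat equation $\partial_sH_sF=\frac12H_s\Delta F$ applies to $f_j$ and $f_j^2$, since their derivatives are bounded. With $t=1/50$, it gives

$$f=H_tf-\frac12\int_0^tH_s\Delta f\,ds,\qquad H_s|f|^2\le e^{2s}|f|^2.\tag{8}$$

Put $F_t=f$, and $F_s=\Delta f$ for $0<s<t$. Define

$$Z_s(w)=\frac{|\epsilon\cdot F_s(w)|}{|F_s(w)|},\qquad \nu_s=\mathcal N\big(0,(s+B^2/d)\mathrm{Id}\big),\qquad L_s=\log\int e^{0.49Z_s^2}\,d\nu_s,$$

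with $0/0=0$. Then $L_s\ge0$, and (3) gives $\mathbb Ee^{L_s}\le\sqrt{50}<8$.

Write $D=D(B)$. For $|w|\le B$ and $s\le1$,

$$\mathrm{KL}\big(\mathcal N(w,s\,\mathrm{Id})\,\|\,\nu_s\big)\le\frac d2\log\Big(1+\frac{B^2}{ds}\Big)\le\frac D{2s}.$$

For $s\le t$, the Donsker–Varadhan inequality therefore gives

$$0.49\,H_s(Z_s^2)(w)\le\frac D{2s}+L_s\le\frac ts(25D+L_s).$$

Using $|F_s|\le|f|$, Cauchy–Schwarz and (8), we obtain

$$|\epsilon\cdot H_sF_s(w)|\le e^t|f(w)|\sqrt{t/s}\,\sqrt{(25D+L_s)/0.49}.$$

A unit mass at $t$, together with density $\frac12\sqrt{t/s}$ on $(0,t)$, has total mass $1+t$. Let $\mu$ be its normalization. Substituting in (8) and applying Jensen's inequality gives

$$(\epsilon\cdot f(w))^2\le\frac{e^{2t}(1+t)^2}{0.49}\,|f(w)|^2\Big(25D+\int L_s\,d\mu\Big).$$

Since $\frac9{20}e^{4t}<0.49$, every $\lambda\ge0$ and $|w|\le B$ satisfy

$$\lambda\,\epsilon\cdot f(w)-\tfrac59\lambda^2|f(w)|^2\le25D+\int L_s\,d\mu.$$

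Exponentiating and applying Jensen's inequality again gives $\mathcal W(G)\le e^{25D}\int\mathbb Ee^{L_s}\,d\mu\le8e^{25D}$.

(b) Call $k$ pairs $(x_j,y_j)$ *shattered* if, for every sign pattern, some hypothesis has $h(y_j\mid x_j)\ge2/3$ at the plus signs and $h(y_j\mid x_j)\le1/3$ at the minus signs. If $k\le n$, take $c_j=1$ and $\lambda=3/20$. Jensen's inequality gives

$$\log\mathcal W_n^0\ge\lambda k/6-\tfrac59\lambda^2k=k/80.$$

Subsets of shattered sets are shattered, so it suffices to shatter at least $cD(B)$ pairs.

Suppose first that $B^2<64d$. Use the *binary model*, which has $k=\min\{d,\lfloor B^2\rfloor\}$ inputs, outputs $\{0,1\}$, a uniform reference policy, and features $\phi(j,y)=ye_j$. The parameters $w\in\{\pm1\}^k$ shatter the pairs $(j,1)$, and $k\ge D(B)/64$.

Otherwise, put $a=B/\sqrt d\ge8$, $l=\lfloor\frac13\log_2a\rfloor$ and $L=2^l$. Choose $\lfloor d/2\rfloor$ orthogonal planes. In each, place $L$ equally spaced unit vectors $u_\omega$, indexed by $\omega\in\{\pm1\}^l$. For each plane and each $j\le l$, create an input with these outputs:

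- an output $y_0$ with feature $0$ and unnormalized reference weight $1$;
- for every $\omega$ with $\omega_j=-1$, an output with feature $u_\omega/2$ and weight $2e^{-a/2}$.

Let the component of $w$ in this plane be $au_\omega$. If $\omega_j=-1$, the odds against $y_0$ are at least $2$. If $\omega_j=1$, the inequality $1-\cos(2\pi/L)\ge8/L^2$ bounds the odds by $Le^{-4a/L^2}\le Le^{-4L}\le1/2$. The components can be chosen separately in each plane while keeping $|w|\le B$. This shatters $\lfloor d/2\rfloor l\ge cD(B)$ pairs. ∎

**Training objective.** Minimize (4) over $w\in\mathbb R^d$, with $\beta=0$ and with $Q$ replaced by

$$Q(w)=26\big(D(|w|)+1\big)+\log(8/\gamma).$$

For fixed $\lambda$, the objective is a sum over records plus a norm penalty. No clipping level or radius has to be supplied.

**Corollary 2.** *With probability at least $1-\gamma$, for all $w\in\mathbb R^d$,*

$$R(h_w)\le\hat R(h_w)+4\sqrt{\hat V_0(h_w)Q(w)/n}.$$

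*For each fixed covered $h_w$, a minimizer $\hat w$ of the objective satisfies, with probability at least $1-2\gamma$,*

$$R(h_{\hat w})-R(h_w)\le7\sqrt{V_0(h_w)Q(w)/n}.$$

*Proof.* For each integer $j\ge1$, apply Theorems 1(a) and 3(a) to the ball $\{w:D(|w|)\le j\}$, with failure probability $\gamma2^{-j}$. For a given $w$, use $j=\max\{1,\lceil D(|w|)\rceil\}$ and the fact that (4) increases with $Q$. The second claim follows from Theorem 1(b) as in (7). ∎

### 5.1 Is the regret optimal?

**Proposition 1.** *Let $B\ge1$, $V\ge3$ and $k=\min\{d,\lfloor B^2\rfloor\}$. There are a model and a logging policy with full support for which $V_0(h)\le V$ throughout $\mathcal H_B$ and the following holds. For every learner, even one whose output lies outside $\mathcal H_B$, some loss gives*

$$\Pr\Big(R(\hat h)-\min_{h\in\mathcal H_B}R(h)\ge c\min\{1,\sqrt{kV/n}\}\Big)\ge1/7.$$

*Proof.* We use Assouad's method. Take the binary model with uniform inputs, and add a third output with reference probability zero and loss zero. Log outputs $0$ and $1$ with probability $1/V$ each. This ensures $V_0(h)\le V$.

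Let $\eta=\frac1{20}\min\{1,\sqrt{kV/n}\}$, and draw $\omega\in\{\pm1\}^k$ uniformly. At input $j$, let $-\delta$ equal $1/2$ for output $0$ and be Bernoulli with mean $1/2+\omega_j\eta$ for output $1$.

Flipping one sign changes the law of the log by KL divergence at most $22n\eta^2/(kV)$. By Pinsker's inequality, the total variation distance is below $0.2$. So the probability that $\hat h$ misses the best output on a fresh input has mean at least $0.4$. It is therefore at least $0.3$ with probability at least $1/7$.

Each miss costs at least $\eta$. The policy $h_\omega$ misses with probability $1/(1+e)<0.27$, at cost exactly $\eta$. On the event above, the regret is at least $0.03\eta$. Some fixed $\omega$ attains the average probability. ∎

For $d\ge B^2$ and confidence $0.9$, Corollary 2 and Proposition 1 show that the worst-case minimax regret has order $\min\{1,B\sqrt{V/n}\}$.

### 5.2 How large is the improvement?

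Take $B=1$ and $d=n\ge25$. Use binary outputs, a uniform reference policy and features $\phi(j,y)=ye_j$ for $j\le n$. The $2^n$ parameters $w=\epsilon/\sqrt n$ satisfy

$$2h_w(1\mid j)-1=\epsilon_j\tanh\big(1/(2\sqrt n)\big).$$

With uniform logging, loss $-1$ and $M=2$, the functions $1-r_h^M/M$ are more than $2/n$ apart. Hence $N\ge2^n$, and (1) is vacuous. Corollary 2 gives a penalty of order $n^{-1/2}$ on the same class.

The example also explains why this section uses the second moment. Taking $c_j=1$, $\lambda=2$ and $b=1$ in (2) gives $\log\mathcal W_n^1(\mathcal H_1)\ge c\sqrt n$. By Theorem 2, no certificate for these models has a bounded price in the centered-variance form.

## 6 Conclusion

The capacity $\mathcal W_n^\beta$ determines, up to a universal factor, the price of simultaneous off-policy confidence bounds for every hypothesis class. It yields an empirical Bernstein inequality with no clipping constant, and a dimension-free guarantee for the exponential models for which CRM was designed.

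The optimality is worst-case over problems, and we have not sought the best numerical constants. When $d$ is much smaller than $B^2$, the capacity bound is sharp, but our regret bounds differ by a factor of order $\sqrt{\log(B^2/d)}$. The training objective is non-convex, as POEM's is, and we prove no guarantee for its efficient minimization.
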